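# Last-iterate convergence of nonquadratic augmented Lagrangian methods for convex programming with possible infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the method of multipliers, with a fixed penalty parameter and no safeguard, on convex problems over a compact set. The problems may lack Lagrange multipliers or feasible points. The penalty functions are of Kort–Bertsekas type and have, in a uniform sense, a positive curvature $a(t)$ at an active constraint with multiplier $t$. We prove that the doubling condition $\sup_{t>0}\frac{a(t)}{t}\int_0^t\frac{d\tau}{a(\tau)}<\infty$ is necessary for all limit points to be optimal on every feasible problem. For shifted (Bregman) penalties it is also sufficient, and it gives a sharp last-iterate feasibility rate when a multiplier exists. If such a penalty is moreover quadratic for large arguments, then on infeasible problems every limit point minimizes the objective among the points of least violation. Lagrangians with all these properties exist with any finite number of continuous derivatives. None in the class is infinitely differentiable with derivatives that stay bounded as the multiplier tends to zero.

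## 1 Introduction

The Powell–Hestenes–Rockafellar (PHR) augmented Lagrangian has discontinuous second derivatives, and many smoother substitutes have been proposed, see [2,3,7,10,12]. A basic question is which guarantees of the PHR method survive the substitution.

Gonçalves, Melo and Prudente [8] addressed this question for possibly infeasible problems and the Kort–Bertsekas family. Their algorithm keeps the multipliers in a box and, on infeasible problems, sends the penalty parameter to infinity. They show that its limit points minimize an infeasibility measure, but say nothing about the objective at infeasible limit points.

On convex problems, PHR needs neither device. After earlier work by Chiche and Gilbert [5] and by Dai and Zhang [6], Andrews, Carpentier and Taylor [1] proved that its iterates solve the closest feasible problem. Their result allows a fixed penalty parameter and needs no constraint qualification. The fixed-parameter results we know for twice differentiable Lagrangians assume that multipliers exist, or concern averages of the iterates [2,7,10–13,16,17]. The obstacle is that the residual of the quadratic method decreases monotonically [9], whereas the residual of a Bregman method need not.

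We show that the matter is governed by one scalar condition on the penalty function, which we call doubling. Within the class of Sect. 2, and for convex problems over a compact set, we prove the following.

- A shifted penalty gives optimal limit points on every feasible problem if and only if it is doubling. When a multiplier exists, we obtain last-iterate rates, and the feasibility rate is sharp.
- A doubling shifted penalty that is quadratic for large arguments also solves the closest feasible problem. There are such penalties of class $C^r$ for every finite $r$.
- Doubling is necessary in the whole class, shifted or not. This excludes the twice differentiable exponential-type Lagrangians of [2,8]. It also excludes every Lagrangian in the class that is infinitely differentiable, uniformly for small multipliers.

The main tool is a substitute for monotonicity: the last residual is bounded by a constant times the average of the preceding ones. Comparing the last iterate with growing windows of earlier ones is an idea of Shamir and Zhang [14] for subgradient methods. Our counterexamples use convex interpolation of prescribed iterates, as in [15].

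Section 2 describes the penalty functions. Section 3 states the algorithm and proves convergence. Section 4 constructs the counterexamples and derives the characterization, and Sect. 5 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part of $v$. Scalar functions and inequalities are applied to vectors componentwise.

## 2 General Lagrangian function and its curvature

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in\Omega, \tag{1}$$

where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and $\Omega$ is nonempty, compact and convex. Its dual function is $d(\lambda)=\min_{x\in\Omega}\{f(x)+\langle\lambda,g(x)\rangle\}$.

Let $\bar s$ be the element of least norm of the closed convex set $S=\{s: s\ge g(x)\text{ for some }x\in\Omega\}$. Then $\bar s\ge0$, and $\langle \bar s,s-\bar s\rangle\ge0$ for all $s\in S$. The points of $\Omega$ with $g(x)\le\bar s$ are exactly the minimizers of $\|g(x)_+\|$. The *closest feasible problem* is

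$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le \bar s,\quad x\in\Omega. \tag{2}$$

We denote its value by $\bar f$. If (1) is feasible, the two problems coincide.

As in [8,12], the augmented Lagrangian is

$$L(x,\lambda,\rho)=f(x)+\frac1\rho\sum_{i=1}^m W(\rho g_i(x),\lambda_i).$$

Write $T=W'_s$. We call $W:\mathbb R\times\mathbb R_+\to\mathbb R$ *admissible* if the following conditions hold.

**(W1)** For each $t\ge0$, the function $W(\cdot,t)$ is convex, nondecreasing and continuously differentiable, with $W(0,t)=0$ and $T(0,t)=t$. If $s_0>0$ or $T(s_0,t)>0$, its tangent at $s_0$ meets its graph only at $s_0$.

**(W2)** For each $s$, the function $W(s,\cdot)$ is concave.

**(W3)** There is a function $a:\,]0,\infty[\,\to\,]0,\infty[$ such that, for every $t_0>0$,
$$\frac{T(s,t)-t}{s\,a(t)}\to1\quad\text{as } s\to0,\quad\text{uniformly in } t\ge t_0 .$$

Conditions (W1) and (W2) follow from the hypotheses of [8]. Unlike [8], we do not require a finite derivative with respect to $t$ at $t=0$. Condition (W3) is additional, and we call $a(t)=W''_{ss}(0,t)$ the *curvature* of $W$.

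**Remark 1** Since $a(t)=\lim_{s\to0}2(W(s,t)-ts)/s^2$, the curvature is concave. It is also positive, so $a(t)$ is nondecreasing and $a(t)/t$ is nonincreasing. By (W1), $T(s,t)>t$ whenever $s>0$.

We say that $W$ is *doubling* if

$$\kappa:=\sup_{t>0}\ \frac{a(t)}{t}\int_0^t\frac{d\tau}{a(\tau)}<\infty. \tag{3}$$

**Example 1** (Exponential type) Let $W(s,t)=t\psi(s)+\xi(s)$ satisfy (W1), with $\psi''(0)>0$ and $\xi''(0)=0$. The twice differentiable functions of [8, Example 2], such as $t(e^s-1)+s_+^3/3$, have this form. They are admissible with $a(t)=\psi''(0)t$, so they are not doubling.

**Example 2** (Shifted penalties) Let $a$ be positive and concave on $]0,\infty[$, and suppose that $\theta(t)=\int_0^t d\tau/a(\tau)$ is finite. Then $\theta$ is an increasing bijection of $\mathbb R_+$. Let $p$ be its inverse, extended by zero to negative arguments, and put

$$P(u)=\int_0^u p,\qquad W(s,t)=P(s+\theta(t))-P(\theta(t)).$$

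This is the Bregman augmented Lagrangian [7,11] whose kernel has derivative $\theta$. The choice $a\equiv1$ gives PHR, and $a(t)=2\sqrt t$ gives the cubic Lagrangian of [10]. Since $p'(u)=a(p(u))$ for $u>0$, the function $p$ is convex.

Let us check that $W$ is admissible. We have $T(s,t)=p(s+\theta(t))$, which gives (W1).

For $t>0$ we have $W'_t=(T-t)/a(t)$. Where $T=0$, this equals $-t/a(t)$, which is nonincreasing. Where $T>0$, it is locally Lipschitz in $t$, with derivative
$$\frac{a(T)-a(t)-a'(t)(T-t)}{a(t)^2}\le0$$
almost everywhere. This proves (W2).

Finally, $(\log p)'=a(p)/p$ is bounded on $[\theta(t_0)/2,\infty[$. Hence $T(s,t)/t\to1$ as $s\to0$, uniformly in $t\ge t_0$. The ratio $T'_s/a(t)=a(T)/a(t)$ lies between $1$ and $T/t$, and (W3) follows.

For a shifted penalty, (3) says that $up'(u)\le\kappa p(u)$ for $u>0$. By convexity of $p$, this is equivalent to boundedness of $p(2u)/p(u)$, which explains the name.

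The next lemma compares three measures of the distance between $u,U\ge0$. With $y(u)=\int_0^u\sqrt{p'}$, they are

$$D(u,U)=P(u)-P(U)-p(U)(u-U),$$
$$K(u,U)=(p(U)-p(u))(U-u),\qquad \delta(u,U)=|y(U)-y(u)|.$$

**Lemma 1** *Let $W$ be a doubling shifted penalty. There is a constant $C$, depending only on $\kappa$, such that:*

(i) *$\delta^2\le K\le CD$ and $D\le C\delta^2$;*

(ii) *$2D\le\delta^2$ if $u\ge U$, and $2D-\delta^2\le C\min\{D^{3/2}/Z,\,Z^2\}$ if $u<U$, where $Z=U\sqrt{p'(U)}$;*

(iii) *$p(U)|U-u|\le C\,y(U)\,\delta$.*

*Proof* The Cauchy–Schwarz inequality gives $\delta^2\le K$. Both $p'(w)/p(w)$ and $p(w)/w^\kappa$ are nonincreasing, so

$$(w/w')^\kappa p'(w')\le p'(w)\le p'(w'),\qquad 0<w\le w'. \tag{4}$$

Suppose that $u<U$, and put $z=1-u/U$ and $c=1+\kappa/2$. By (4),
$$\delta\ge Z\,\frac{1-(1-z)^c}{c}\ge \frac{Zz}{1+cz}.$$
Since $D=\int_u^U(p(U)-p(w))\,dw$ and $p$ is convex, we obtain
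$$\frac{Z^2z^2}{(1+cz)^2}\le\delta^2\le K\le 2D\le Z^2z^2 .$$
This gives (i). It also gives $2D-\delta^2\le2cZ^2z^3$. Then (ii) follows from $z\le1$ and $Zz\le(1+c)\sqrt{2D}$.

Suppose that $u>U$. Integrating $p(w)-p(U)\le\sqrt{p'(w)}\,(y(w)-y(U))$ over $[U,u]$ gives $2D\le\delta^2$. Using (4) on the upper half of $[U,u]$, we also get
$$D=\int_U^u(u-w)p'(w)\,dw\ge2^{-\kappa-3}p'(u)(u-U)^2\ge2^{-\kappa-3}K .$$

Item (iii) is trivial if $U=0$. If $U>0$, then $\delta\ge\sqrt{p'(U)}\,|U-u|/(1+c)$ in both cases, and $p(U)\le\sqrt{p'(U)}\,y(U)$. ∎

## 3 Algorithm

We study the classical method of multipliers.

**Algorithm 1** Let $\rho>0$, $\lambda^0\in\mathbb R^m_+$ and tolerances $\varepsilon_k\ge0$ be given. Set $k\leftarrow1$.

**Step 1 (Subproblem and multipliers)** Find $x^k\in\Omega$ such that $\lambda^k:=T(\rho g(x^k),\lambda^{k-1})$ satisfies
$$f(x^k)+\langle\lambda^k,g(x^k)\rangle\le d(\lambda^k)+\varepsilon_k. \tag{5}$$

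**Step 2** Set $k\leftarrow k+1$ and return to Step 1.

By the first-order optimality condition, every minimizer of $L(\cdot,\lambda^{k-1},\rho)$ over $\Omega$ satisfies (5) with $\varepsilon_k=0$. Conversely, (5) and the convexity of $W(\cdot,t)$ imply that $x^k$ is an $\varepsilon_k$-minimizer. For differentiable data, (5) holds as soon as $\langle\nabla_xL(x^k,\lambda^{k-1},\rho),x^k-x\rangle\le\varepsilon_k$ for all $x\in\Omega$.

Multiplying $f$, $g$ and $\varepsilon_k$ by $\rho$ reduces the algorithm to the case $\rho=1$. We take $\rho=1$ in all proofs. The rest of this section uses the following assumption.

**(A)** $W$ is a doubling shifted penalty and $\varepsilon_k=O(k^{-3})$. Moreover, either (1) is feasible, or $a(t)$ equals a constant $A$ for all large $t$.

Put $u^k=\theta(\lambda^k)$, so that $u^k=(u^{k-1}+g(x^k))_+$. Define

$$s^k=u^k-u^{k-1},\qquad z^k=s^k-\bar s,\qquad w^k=u^k-k\bar s,\qquad E_k=\langle\lambda^k-\lambda^{k-1},z^k\rangle .$$

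Then $g(x^k)\le s^k\le g(x^k)_+$ and $\langle\lambda^k,s^k\rangle=\langle\lambda^k,g(x^k)\rangle$. In particular, $\{s^k\}$ is bounded and lies in $S$, so $\langle\bar s,z^k\rangle\ge0$.

Let $\Gamma(\lambda)=\bar f+\langle\lambda,\bar s\rangle-d(\lambda)\ge0$ be the duality gap of (2). From (5) and $d(\lambda)\le f(x^k)+\langle\lambda,s^k\rangle$, we obtain

$$\Gamma(\lambda^k)-\Gamma(\lambda)\le\langle\lambda-\lambda^k,z^k\rangle+\varepsilon_k\quad\text{for all }\lambda\ge0, \tag{6}$$

$$f(x^k)-\bar f\le\varepsilon_k-\langle\lambda^k,z^k\rangle. \tag{7}$$

Apply (6) at index $l$ with $\lambda=\lambda^{l-1}$, and at index $j$ with $\lambda=\lambda^k$. For $1\le j<k$, this gives

$$\sum_{l=j+1}^k(E_l-\varepsilon_l)\le\Gamma(\lambda^j)-\Gamma(\lambda^k)\le\langle\lambda^k-\lambda^j,z^j\rangle+\varepsilon_j. \tag{8}$$

Let $I=\{i:\bar s_i>0\}$. In the feasible case $I$ is empty, and we set $A=0$ and $k_0=1$ in what follows.

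**Lemma 2** *Under (A), there are $k_0\ge1$ and $b\in\mathbb R$ such that $\lambda_i^k=Au_i^k+b$ for all $i\in I$ and $k\ge k_0$.*

*Proof* Suppose that $I\neq\emptyset$. Then $p(u)=Au+b$ for large $u$, so $p(u)-Au$ is bounded on $\mathbb R_+$. By (7), $\langle\lambda^k,z^k\rangle$ is bounded above. Hence so is $\langle u^k,z^k\rangle$. Since $w^k-w^{k-1}=z^k$,
$$\|w^k\|^2-\|w^{k-1}\|^2\le2\langle w^k,z^k\rangle\le2\langle u^k,z^k\rangle .$$
Thus $w^k=O(\sqrt k)$, and $u_i^k=k\bar s_i+w_i^k\to\infty$ for $i\in I$. ∎

For $l>k_0$, the residual $E_l$ is therefore a sum of nonnegative terms:

$$E_l=\sum_{i\notin I}K(u_i^{l-1},u_i^l)+A\sum_{i\in I}(z_i^l)^2+\nu_l,\qquad \nu_l:=A\langle\bar s,z^l\rangle. \tag{9}$$

The next proposition replaces the monotonicity of the PHR residual.

**Proposition 3** *Under (A), there is a constant $C$, depending only on $\kappa$ and $m$, with the following property. If $1\le H\le k-k_0$ and $\bar\varepsilon=\max_{k-H\le l\le k}\varepsilon_l$, then*

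$$E_k\le C\Big(\frac1H\sum_{l=k-H+1}^kE_l+H\bar\varepsilon\Big).$$

*Proof* For $1\le N\le H$, put $j=k-N$ and

$$B_N=\sum_{i\notin I}D(u_i^j,u_i^k)+\frac A2\sum_{i\in I}(w_i^j-w_i^k)^2+N\sum_{l=j+1}^k\nu_l+\bar\varepsilon N^3 .$$

Let $Q_N$ be the same expression with $\delta^2/2$ in place of $D$. We shall show that $B_N$ grows at least quadratically in $N$.

We have $\delta(u_i^j,u_i^k)^2\le N\sum_{l=j+1}^kK(u_i^{l-1},u_i^l)$ and $(w_i^j-w_i^k)^2\le N\sum_{l=j+1}^k(z_i^l)^2$. Hence, by (9),

$$\frac{2Q_N}{N}\le\sum_{l=j+1}^k(E_l+\nu_l)+2\bar\varepsilon N^2. \tag{10}$$

Let $N<H$, and pass from $N$ to $N+1$. By convexity in $u^j$ and $w^j$, the first two sums in $B_N$ increase by at least
$$\sum_{i\notin I}(\lambda_i^k-\lambda_i^j)z_i^j+A\sum_{i\in I}(w_i^k-w_i^j)z_i^j=\langle\lambda^k-\lambda^j,z^j\rangle-N\nu_j .$$
The third term increases by $(N+1)\nu_j+\sum_{l=j+1}^k\nu_l$. The fourth increases by at least $\bar\varepsilon(2N^2+N+1)$. Using (8) and (10), we conclude that

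$$B_{N+1}\ge B_N+\frac{2Q_N}{N}. \tag{11}$$

By (9) and Lemma 1(i), $E_k$ is at most a constant times $B_1$. We may therefore assume that $B_1>0$, and then every $B_N$ is positive.

We now show that $Q_N$ can be much smaller than $B_N$ only near $m$ scales. Let $\omega(r)=\min\{\sqrt r,1/r\}$. For $i\notin I$ with $u_i^k>0$, let $Z_i=u_i^k\sqrt{p'(u_i^k)}$. Items (i) and (ii) of Lemma 1 give a constant $C_1=C_1(\kappa)$ such that
$$B_N\le C_1Q_N,\qquad B_N-Q_N\le C_1B_N\sum_i\omega(B_N/Z_i^2).$$
Put $\beta_N=\min\{1,Q_N/B_N\}$ and $\chi(B)=3C_1^2\sum_i\omega(B/Z_i^2)$. Since $\omega(r')\ge\omega(r)/3$ for $r\le r'\le3r$, and $\int_0^\infty\omega(r)\,dr/r=3$, we have
$$\frac1{\beta_N}\le1+\chi(B)\quad\text{for }B\in[B_N,3B_N],\qquad \int_0^\infty\chi(B)\frac{dB}{B}\le9C_1^2m .$$

By (11), $B_{N+1}\ge(1+2\beta_N/N)B_N$, and the right-hand side is at most $3B_N$. Therefore
$$\int_{B_N}^{B_{N+1}}(1+\chi(B))\frac{dB}B\ge\frac1{\beta_N}\log\Big(1+\frac{2\beta_N}N\Big)\ge\log\Big(1+\frac2N\Big).$$
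Summing over $N<H$ gives
$$\log\frac{B_H}{B_1}+9C_1^2m\ge\log\frac{H(H+1)}2 .$$
Thus $B_1\le2C_1e^{9C_1^2m}Q_H/H^2$. The result follows from (10) with $N=H$, because $\nu_l\le E_l$. ∎

**Theorem 4** *Under (A), the sequence generated by Algorithm 1 satisfies*
$$g(x^k)_+\to\bar s,\qquad f(x^k)\to\bar f,$$
*and each of its limit points solves (2).*

*Suppose in addition that (1) is feasible and has a Lagrange multiplier $\lambda^*$. Put $v_k=\|g(x^k)_+\|_\infty$. Then, for $k\ge4$,*

$$f(x^k)-\bar f\le\frac Ck,\qquad v_k\,p(\rho v_k)\le\frac C{k^2}. \tag{12}$$

*Here $C$ depends only on $W$, $\rho$, $m$, $\lambda^0$, $\sup_kk^3\varepsilon_k$ and a bound on $\|\lambda^*\|$.*

*Proof* By (8) and $\Gamma\ge0$, the series $\sum_lE_l$ converges. Proposition 3 with $H=\lfloor k/2\rfloor$ then gives $E_k=o(1/k)$.

For $i\in I$, (9) gives $s_i^k\to\bar s_i$. For $i\notin I$ with $s_i^k>0$, the convexity of $p$ gives
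$$s_i^k\,p(s_i^k)\le K(u_i^{k-1},u_i^k)\le E_k. \tag{13}$$
Hence $g(x^k)_+=(s^k)_+\to\bar s$.

By (9), the increments of $y(u_i^k)$ for $i\notin I$, and of $w_i^k$ for $i\in I$, are $O(\sqrt{E_k})$. These quantities are therefore $o(\sqrt k)$. By Lemma 2, for $k>k_0$,
$$\langle\lambda^k,z^k\rangle=\sum_{i\notin I}p(u_i^k)s_i^k+\sum_{i\in I}(Aw_i^k+b)z_i^k+k\nu_k .$$
Lemma 1(iii) bounds each term of the first sum, in absolute value, by $Cy(u_i^k)\sqrt{E_k}$, which tends to zero. The other terms tend to zero by (9).

Thus (7) gives $\limsup f(x^k)\le\bar f$. Every limit point is feasible for (2), and so it solves (2). By compactness, $f(x^k)\to\bar f$.

Now let $\bar s=0$ and $\Gamma(\lambda^*)=0$. We first follow the standard summation argument of [4]. Put $V_l=\sum_iD(u_i^l,\theta(\lambda_i^*))$. By (6) and convexity,
$$\Gamma(\lambda^l)\le\langle\lambda^*-\lambda^l,s^l\rangle+\varepsilon_l\le V_{l-1}-V_l+\varepsilon_l .$$
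So $\sum_{l\ge1}\Gamma(\lambda^l)$ and $\sup_l V_l$ are at most $V_0+\sum_l\varepsilon_l$. By Lemma 1(i), $\{y(u^l)\}$ is bounded.

Choose $j\in[k/4,k/2]$ with $\Gamma(\lambda^j)=O(1/k)$. By (8), $\sum_{l>j}E_l=O(1/k)$. Proposition 3 now gives $E_k=O(k^{-2})$. The bounds (12) follow from (7), Lemma 1(iii) and (13). ∎

**Remark 2** The stopping tests of [8, Algorithm 2] use the quantity $\gamma_k=f(x^k)-L(x^k,\lambda^{k-1},\rho)$. For $\rho=1$, the convexity of $P$ gives
$$\gamma_k\le-\langle\lambda^{k-1},s^k\rangle=E_k-\langle\lambda^k,z^k\rangle-\langle\lambda^{k-1},\bar s\rangle .$$
Under (A), it follows that $\limsup\gamma_k\le0$ on feasible problems and $\gamma_k\to-\infty$ on infeasible ones. Those tests therefore stop Algorithm 1 after finitely many iterations, with no increase of the penalty parameter.

## 4 Counterexamples

In this section $W$ is any admissible function, and the subproblems are solved exactly.

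### 4.1 Prescribing the iterates

A *path* from $\lambda^0$ is a finite or infinite sequence $s^1,s^2,\ldots\in\mathbb R^m$. With it we associate $d_0=0$ and
$$\lambda^k=T(s^k,\lambda^{k-1}),\qquad \Delta^k=\lambda^k-\lambda^{k-1},\qquad d_k=d_{k-1}+\langle\Delta^k,s^k\rangle,$$
$$\ell_k(\lambda)=d_k+\langle s^k,\lambda-\lambda^k\rangle .$$
Note that $\Delta_i^ks_i^k\ge0$, with strict inequality if $s_i^k>0$.

The path is *consistent* if $\ell_j(\lambda^k)\ge d_k$ for all $j\ge1$ and $k\ge0$. Equivalently,

$$\sum_{l=k+1}^j\langle\Delta^l,s^l-s^j\rangle\ge0\qquad (k<j), \tag{14}$$

$$\sum_{l=j+1}^k\langle\Delta^l,s^j-s^l\rangle\ge0\qquad (k>j). \tag{15}$$

**Lemma 5** *Consider a consistent path for which $\bar d=\sup_kd_k$ is finite and the points $x^k=(s^k,\ell_k(0))\in\mathbb R^{m+1}$ are bounded. Let $\Omega$ be the closed convex hull of these points and $\bar x=(0,\bar d)$. Let $f(x)=x_{m+1}$ and $g_i(x)=x_i$. Then $\bar x$ solves (1), and $x^k$ minimizes $L(\cdot,\lambda^{k-1},1)$ over $\Omega$.*

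*Every minimizer $x$ satisfies $f(x)+\langle\lambda^k,g(x)\rangle=d_k$, and $x_i=s_i^k$ whenever $\lambda_i^k>0$. In particular, the minimizer is unique if $\lambda^k>0$.*

*Proof* Consistency gives $f+\langle\lambda^k,g\rangle\ge d_k$ on $\Omega$, with equality at $x^k$. Hence $f\ge\bar d$ at feasible points, and $\bar x$ is optimal. By (W1),
$$L(x,\lambda^{k-1},1)-L(x^k,\lambda^{k-1},1)\ge f(x)+\langle\lambda^k,g(x)\rangle-d_k\ge0 .$$
The first inequality is strict if $x_i\ne s_i^k$ for some $i$ with $\lambda_i^k>0$. ∎

### 4.2 Necessity of the doubling condition

The construction uses three multipliers. The first grows throughout and keeps the path consistent, and the second is made large. The third starts small and receives a constant violation. When (3) fails, its final speed can exceed its average speed by any factor. This permits one step in which the second constraint is slack and the objective jumps.

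**Lemma 6** *Suppose that $W$ is not doubling. Let $\epsilon\in\,]0,1[$, and let $\mu\in\mathbb R^3$ be positive with $\mu_1\ge\max\{\mu_2,\mu_3\}$. There is a consistent path $s^1,\dots,s^N$ from $\mu$ such that:*

(i) *$\|s^k\|_\infty\le\epsilon$, $s_1^k>0$ and $\lambda^k>0$ for all $k$, and $\lambda_1^N\ge\max\{\lambda_2^N,\lambda_3^N\}$;*

(ii) *$|\lambda_2^k-\mu_2|+|\lambda_3^k-\mu_3|\le\epsilon(\lambda_1^k-\mu_1)$ for all $k$;*

(iii) *$d_N\le\epsilon$, $\ |\langle\lambda^k,s^k\rangle|\le\epsilon$ for $k<N$, and $|\langle\lambda^N,s^N\rangle+1|\le\epsilon$.*

*Proof* Put $\gamma=\epsilon/3$ and $\eta=\epsilon/200$. Since (3) fails, there are $0<t'<t$ such that
$$\frac{a(t)\Theta}{t}\ge\frac{64\cdot72}{(\gamma\eta)^2},\qquad\text{where }\ \Theta=\int_{t'}^t\frac{d\tau}{a(\tau)}. \tag{16}$$
For a large integer $J$, put $h=\sqrt{\eta/J}$ and $\sigma=h\sqrt{\Theta/(8t)}$. All limits below are taken as $J\to\infty$.

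*The path.* At every step let $s_1^k=c_kh/\sqrt{a(\lambda_1^{k-1})}$. There are four phases.

- **Phase I** has $J$ steps, with $c_k=4$ and $s_2^k=\gamma h/\sqrt{a(\lambda_2^{k-1})}$. We take $s_3^k=-\gamma h/\sqrt{a(\mu_3)}$ if $\lambda_3^{k-1}>t'$, and $s_3^k=0$ otherwise. Put $M=\lambda_2^J$.
- **Phase II** has $J$ steps, with $c_k=2$ and $s_2^k=s_3^k=0$.
- **Phase III** has $c_k=1$, $s_2^k=0$ and $s_3^k=\sigma$. It ends as soon as $\lambda_3^k\ge t$.
- **Phase IV** is the single step $N$, with $c_N=1$, $s_2^N=-1/M$ and $s_3^N=\sigma/2$.

Let $t_0=\frac12\min\{t',\mu_2,\mu_3\}$. While the multipliers are at least $t_0$ and the $s_i^k$ are small, (W3) gives
$$\tfrac12a(\lambda_i^{k-1})|s_i^k|\le|\Delta_i^k|\le2a(\lambda_i^{k-1})|s_i^k|. \tag{17}$$
For large $J$ this applies along the whole path. Indeed, before step $N$ we have $s^k=O(h)$, and a multiplier decreases only by $O(h)$ from a value above $t'$. Also, $Jh\to\infty$ implies $M\to\infty$. Hence $\max_k\|s^k\|_\infty\to0$.

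By (17), the third multiplier is at most $t'$ after $O(1/h)=O(\sqrt J)$ steps of Phase I, and Phase III has $O(\sqrt J)$ steps. For large $J$, therefore, $N\le3J$, and $\lambda_3^k\le2t$ in Phases III and IV. Since $|\Delta_2^N|\le2a(M)/M\le2a(\mu_2)/\mu_2$,

$$\text{the total variation of }\lambda_2\text{ and }\lambda_3\text{ in Phases III and IV is }O(1). \tag{18}$$

*Items (i) and (ii).* In Phase I, induction and (17) give $\lambda_1^k\ge\lambda_2^k$ and $\max\{\Delta_2^k,|\Delta_3^k|\}\le\gamma\Delta_1^k$. Moreover, $\lambda_1^J-\mu_1\to\infty$. Together with (18), this proves (i) and (ii) for large $J$.

*Item (iii).* Let $Y(\tau)=\tau/\sqrt{a(\tau)}$. By Remark 1, for $\Delta\ge0$,
$$Y(\tau)\sqrt{1+\Delta/\tau}\le Y(\tau+\Delta)\le Y(\tau)+\Delta/\sqrt{a(\tau)} .$$
Combine this with (17) and $\sqrt{1+r}\ge1+r/3$ for $0\le r\le1$. For large $J$, a step with violation $ch/\sqrt{a(\tau)}$, where $0<c\le4$, increases $Y$ by an amount between $ch/6$ and $2ch$. Consequently,
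$$Y(M)\ge\gamma Jh/6=\gamma\eta/(6h). \tag{19}$$

The upper bound gives $0<\lambda_1^ks_1^k\le96\eta+o(1)$ for all $k$, and $0\le\lambda_2^ks_2^k\le\eta+o(1)$ for $k<N$. Also, $\lambda_3^ks_3^k\to0$ uniformly in $k$, and $\lambda_2^Ns_2^N\to-1$. By (17) and (18), $d_N\le97\eta+o(1)$. This proves (iii).

*The inequalities (14).* Each coordinate of each term is nonnegative. For $i=1,2$, the sequence $s_i^l$ is nonincreasing, and $\Delta_i^l\ge0$ for $l<N$. For $i=3$ and $l<N$, the value $s_3^l$ is the smallest on the path if $\Delta_3^l<0$, and the largest if $\Delta_3^l>0$.

*The inequalities (15).* By (16), (17) and (19),
$$\Delta_2^Ns_2^N\le\frac2{Y(M)^2}\le\frac{72h^2}{(\gamma\eta)^2}\le\frac{a(t)\sigma^2}8\le\frac\sigma2\Delta_3^N. \tag{20}$$

For $l>j$, the first coordinate contributes $\Delta_1^l(s_1^j-s_1^l)\ge0$. If $c_j>c_l$, then $s_1^j\ge2s_1^l$, and this contribution is at least $h^2/2$. When $l$ is in Phase I or II, the other two coordinates also contribute nonnegative amounts. It remains to treat $k$ in Phase III or IV.

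*Case 1: $j$ is in Phase I.* Phase II contributes at least $Jh^2/2=\eta/2$. By (18), the negative contributions of Phases III and IV tend to zero.

*Case 2: $j$ is in Phase II.* By (20), each index $l$ in Phase III or IV contributes at least $h^2/2-\sigma\Delta_3^l$. Put $r=k-2J$ and $t''=\lambda_3^{2J}\le t'$. Since $1/a$ is nonincreasing and $\lambda_3^k\le 2t$, (17) gives
$$(\lambda_3^k-t'')\frac\Theta{2t}\le\int_{t''}^{\lambda_3^k}\frac{d\tau}{a(\tau)}\le2\sigma r .$$
Hence $\sigma(\lambda_3^k-t'')\le4t\sigma^2r/\Theta=rh^2/2$, and the sum is nonnegative.

*Case 3: $j$ is in Phase III.* Coordinates 2 and 3 contribute only at $l=N$. Their contribution is $\frac\sigma2\Delta_3^N-\Delta_2^Ns_2^N$, which is nonnegative by (20). ∎

**Theorem 7** *Let $W$ be admissible and not doubling, and let $\rho>0$ and $\lambda^0\in\mathbb R^3_+$. There is a feasible problem (1), with $n=4$, $m=3$ and linear $f$ and $g$, on which Algorithm 1 with $\varepsilon_k=0$ generates a unique sequence. This sequence has a feasible limit point that is not optimal.*

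*Proof* Start with the consistent one-step path $s^1=(1,1,1)$. Then $\lambda^1>0$, and we relabel the constraints so that its first component is the largest.

Suppose that a consistent path with $N$ steps has been built. Assume that $s_1^j>0$ for all $j$, and that $\mu=\lambda^N$ is positive with largest component $\mu_1$. Append the path of Lemma 6. We claim that the result is consistent for small $\epsilon$. Only pairs with one old and one new index need checking.

If $j\le N<k$, item (ii) of Lemma 6 gives
$$\ell_j(\lambda^k)\ge d_N+\langle s^j,\lambda^k-\mu\rangle\ge d_N+(s_1^j-\epsilon\|s^j\|_\infty)(\lambda_1^k-\mu_1),$$
whereas
$$d_k\le\ell_{N+1}(\lambda^k)=d_N+\langle s^{N+1},\lambda^k-\mu\rangle\le d_N+2\epsilon(\lambda_1^k-\mu_1).$$
If $k<N<j$, then $\ell_j(\lambda^k)\ge d_N-\epsilon\|\lambda^k-\mu\|_1$, and $d_N>d_k$. There are finitely many old indices, so the claim follows.

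Repeat this with a summable sequence of values of $\epsilon$. We obtain an infinite consistent path with $\lambda^k>0$ for $k\ge1$, with $s^k\to0$, and with $d_k\to\bar d<\infty$. The numbers $\ell_k(0)=d_k-\langle\lambda^k,s^k\rangle$ are bounded, and they tend to $\bar d+1$ along the final steps of the appended paths.

By Lemma 5, Algorithm 1 generates $x^k=(s^k,\ell_k(0))$. It has the limit point $(0,\bar d+1)$, while $(0,\bar d)$ is optimal. ∎

**Remark 3** Adding the constraint $g_4\equiv1$ makes the problem infeasible without changing the iterates. The points $(0,\bar d+1)$ and $(0,\bar d)$ have the same constraint values, so the failure persists whichever infeasibility measure is chosen. In these examples $\Omega$ is not polyhedral, and the remaining iterates converge to the solution.

### 4.3 Sharpness of the feasibility rate

For a shifted penalty, $T(v,0)=p(v)$. The next result therefore matches the second bound in (12).

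**Proposition 8** *Let $W$ be admissible, $\rho=1$, $\lambda^0=(1,0)$ and $\varepsilon_l\equiv0$. For every large $k$ there is a feasible linear program (1), with a Lagrange multiplier bounded independently of $k$, on which*
$$v_k\,T(v_k,0)\ge \frac{a(1)}{8k^2}.$$

*Proof* Take $s^l=(1/k,0)$ for $l<k$, and $s^k=(1/(2k),\sigma)$. Here $\sigma>0$ is defined by $\sigma T(\sigma,0)=\Delta_1^k/(2k)$.

By (W3) and Remark 1, for large $k$ we have $\lambda_1^k\le e^{2a(1)}$ and $\Delta_1^k\ge a(1)/(4k)$. In particular, $\sigma\to0$ and $\lambda^k$ is bounded. The terms in (14) are nonnegative and those in (15) vanish, so the path is consistent.

The set $\Omega$ of Lemma 5 is the triangle with vertices $x^1$, $x^k$ and $\bar x$, and $\lambda^k$ is a Lagrange multiplier. For $l<k$, the minimizers of the $l$-th subproblem lie on the segment $[x^1,x^k]$ and have first coordinate $1/k$, so they equal $x^1$. Thus the algorithm follows the path, and $v_k\ge\sigma$. ∎

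### 4.4 Consequences

We say that $W$ *solves* a class of problems if, on each problem of the class and for all $\rho>0$ and $\lambda^0\ge0$, every limit point of Algorithm 1 with $\varepsilon_k=0$ solves (2). Theorems 4 and 7 give the following characterization.

**Corollary 9** *A shifted penalty solves all feasible problems (1) if and only if it is doubling. A shifted penalty whose curvature is eventually constant solves all problems (1), feasible or not, if and only if it is doubling.*

We can now say how smooth such a Lagrangian can be.

**Corollary 10**

(i) *For every integer $r\ge2$ there is a shifted penalty, with $P\in C^r(\mathbb R)$, that solves all problems (1). On feasible problems with a Lagrange multiplier it gives $v_k=O(k^{-2/(r+1)})$.*

(ii) *No function of Example 1 solves all feasible problems (1).*

(iii) *Let $W$ be admissible and infinitely differentiable in $s$, with each derivative in $s$ bounded on $[-1,0]\times\,]0,1]$. Then $W$ does not solve all feasible problems (1).*

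*Proof* (i) Take $a$ smooth and concave on $]0,\infty[$, equal to $rt^{1-1/r}$ near zero and constant for large $t$. Then $p(u)=u_+^r$ near zero and $p$ is smooth elsewhere, so $P\in C^r$. The expression in (3) is continuous in $t$, equals $r$ near zero and tends to $1$ at infinity. Hence Theorem 4 applies.

(ii) This follows from Example 1 and Theorem 7.

(iii) Fix an integer $r\ge2$, and let $t,h\in\,]0,1]$. We have $0\le T(\cdot,t)\le t$ on $[-1,0]$. So the Taylor polynomial of degree $r-1$ of $T(\cdot,t)$ at zero is bounded in absolute value by $t+C_rh^r$ on $[-h,0]$.

Markov's inequality for the derivative of a polynomial gives $a(t)\le2r^2(t+C_rh^r)/h$. Taking $h=t^{1/r}$, we get
$$\theta(t):=\int_0^t\frac{d\tau}{a(\tau)}\ge\frac t{a(t)}\ge c_r\,t^{1/r}$$
with $c_r>0$. If (3) held, then $\theta'(t)/\theta(t)\ge1/(\kappa t)$, and hence $\theta(t)\le\theta(1)t^{1/\kappa}$ for $t\le1$. For $r>\kappa$ the two bounds are incompatible as $t\to0$. So $W$ is not doubling, and Theorem 7 applies. ∎

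An explicit twice continuously differentiable choice in (i) is
$$P(u)=\tfrac13\big(u_+^3-(u-1)_+^3\big),$$
which has curvature $a(t)=2\min\{\sqrt t,1\}$. The method minimizes $f(x)+\rho^{-1}\sum_iP(u_i+\rho g_i(x))$ over $\Omega$ and then sets $u\leftarrow(u+\rho g(x))_+$.

## 5 Conclusions

We determined which shifted penalties with concave curvature give optimal last iterates on every feasible convex problem over a compact set: they are exactly the doubling ones. If such a penalty is also quadratic for large arguments, it solves the closest feasible problem with a fixed penalty parameter and no safeguard. This guarantee of PHR is therefore compatible with any finite order of differentiability, at a cost in the feasibility rate whose order we identified. The exponential-type Lagrangians, which were introduced to obtain second derivatives, do not have it.

Necessity of the doubling condition holds for all admissible functions, but we proved sufficiency only for shifted penalties. We do not claim that eventually constant curvature is necessary in the infeasible case. The constant obtained in Proposition 3 is exponential in the number of constraints, and we have not determined its best value.
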